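\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[paper=a4paper,left=30mm,right=20mm,top=25mm,bottom=30mm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\ggg}{\mathsf{g}}
\newcommand{\Ball}{\mathsf{B}}
\newcommand{\eps}{\varepsilon}

\title{On the Number of Points That Makes Latin Hypercube Samples
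Negatively Dependent on Differences of Anchored Boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Latin hypercube sample of $N$ points in $[0,1)^d$, $d\ge2$, need not be negatively orthant dependent on differences of two boxes anchored at the origin. The counterexample of Doerr and Gnewuch has $N=d$. We ask whether this failure persists for larger samples, and show that it does not. If $N\ge 6d$, then the number of sample points in any such difference is dominated in the convex order by the binomial random variable with the same mean. Hence the correlation number for these sets, previously bounded by $e^d$, equals one. For pairs of points we locate the transition up to an additive constant: some difference of anchored boxes yields a positive correlation if $2\le N\le d+\sqrt d$, and none does if $N\ge d+\sqrt d+5$. In contrast, padding the sample with a single Monte Carlo coordinate produces such a positive correlation for every $N\ge2$.
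\end{abstract}

\section{Introduction}

Latin hypercube sampling spreads $N$ random points evenly along each coordinate axis. The price is that the points are dependent, so tail estimates for independent points do not automatically apply. One way to recover these estimates is to bound the probability that several points all hit, or all miss, a given test set, see \cite{PS97,GH21}. In the study of the star discrepancy, the relevant test sets are anchored boxes and their differences.

\begin{definition}\label{def:corr}
Let $\CC_0^d$ consist of the boxes $[0,a)$ with $a\in[0,1]^d$, and let $\DD_0^d$ consist of the sets $B\setminus A$ with $A,B\in\CC_0^d$. Let $\mathcal S$ be one of these two classes, and let $\X=(X_i)_{i=1}^N$ be random points, each distributed according to the Lebesgue measure $\lambda^d$ on $[0,1)^d$. For $\gamma\ge1$, the points are \emph{$\mathcal S$-$\gamma$-negatively dependent} if
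\[
\PP(\forall i\in J: X_i\in D)\le\gamma\,\lambda^d(D)^{|J|}
\quad\text{and}\quad
\PP(\forall i\in J: X_i\notin D)\le\gamma\,(1-\lambda^d(D))^{|J|}
\]
for all $D\in\mathcal S$ and all non-empty $J\subseteq\{1,\dots,N\}$. The least such $\gamma$ is the \emph{correlation number} $\gamma_{\mathcal S}(\X)$. The case $\gamma=1$ is called \emph{negative orthant dependence}.
\end{definition}

Gnewuch and Hebbinghaus \cite{GH21} proved that a Latin hypercube sample satisfies $\gamma_{\CC_0^d}(\X)=1$ and $\gamma_{\DD_0^d}(\X)\le e^d$. They also showed that no factor is needed for boxes whose corners lie on the grid of mesh $1/N$. Doerr and Gnewuch \cite{DG21}, who introduced the correlation number, report that several colleagues expected $\gamma_{\DD_0^d}(\X)=1$. They refuted this by proving a lower bound of order $\sqrt d$, and concluded that the discrepancy analysis of Latin hypercube samples has to work with $\gamma>1$.

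Their example, however, has exactly $N=d$ points. The discrepancy bounds in question have the form $c\sqrt{d/N}$ with $c^2>6$, so they carry information only for $N>6d$. This suggests the following question.
\begin{quote}
\emph{Does the $\DD_0^d$-correlation number of a Latin hypercube sample return to exactly one when the sample is large enough? If so, how many points are needed?}
\end{quote}

The classical comparisons with Monte Carlo sampling do not decide this even for $|J|=2$, where the condition says that the estimator of $\lambda^d(D)$ has at most the Monte Carlo variance. McKay, Beckman, and Conover \cite{MBC79} prove such an inequality for integrands that are monotone in each variable, which indicator functions of sets in $\DD_0^d$ in general are not. Owen's bound \cite{Owe97} covers all square integrable functions but loses a factor $N/(N-1)$. Stein's formula \cite{Ste87} is asymptotic and concerns a fixed integrand, whereas here $D$ may depend on $N$.

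We show that the answer is yes, and that the required number of points is linear in the dimension. For $d=1$ and every $N$, the correlation number is one by Hoeffding's comparison of independent trials with the binomial distribution \cite{Hoe56}. For $d\ge2$ our results are as follows.
\begin{itemize}
\item If $N\ge6d$, then $\gamma_{\DD_0^d}(\X)=1$. More strongly, for every $D\in\DD_0^d$, every convex function of the number of points in $D$ has at most the expectation that it has for independent points (Theorem~\ref{thm:main}). As a consequence, the discrepancy bound of \cite{GH21} holds for Latin hypercube samples of any size with the constants obtained there for Monte Carlo points (Corollary~\ref{cor:disc}).
\item If $2\le N\le d+\sqrt d$, then $\gamma_{\DD_0^d}(\X)>1$, and two points suffice to see this. If $N\ge d+\sqrt d+5$, then pairs of points satisfy the inequalities of Definition~\ref{def:corr} on $\DD_0^d$ with $\gamma=1$ (Theorem~\ref{thm:pairs}).
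\item If one appends an independent uniform coordinate to each point, then the $\DD_0^{d+1}$-correlation number exceeds one for every $N\ge2$ (Proposition~\ref{prop:pad}).
\end{itemize}
For $d+\sqrt d<N<6d$ we do not decide whether the correlation number is one.

The third result shows that the first cannot be proved by replacing the coordinates one at a time with independent ones. In Section~\ref{sec:balls} we instead dominate the sample by a system of independently thrown colored balls. In Section~\ref{sec:orthant} we remove these balls one by one, averaging pairs of them when necessary. The idea of averaging two parameters at an extremal configuration goes back to Hoeffding \cite{Hoe56}, and the convex order has been used for stratified sampling by Goldstein, Rinott, and Scarsini \cite{GRS11}. Section~\ref{sec:pairs} treats pairs of points and padded samples.

\section{Latin Hypercube Samples and Colored Balls}\label{sec:balls}

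The goal of this section is Proposition~\ref{prop:red}, which replaces the permutations in a Latin hypercube sample by simpler objects. We assume $N\ge2$.

\begin{definition}
Take $d$ uniform random permutations $\pi_j$ of $\{1,\dots,N\}$ and $dN$ uniform random variables $U_{i,j}$ in $[0,1)$, all independent. The points $X_1,\dots,X_N$ with coordinates $X_{i,j}=(\pi_j(i)-1+U_{i,j})/N$ form a \emph{Latin hypercube sample} (LHS).
\end{definition}

Fix $D=[0,b)\setminus[0,a)$ and let $Z$ be the number of sample points in $D$. When comparing $Z$ with a binomial variable, we may assume
\begin{equation}\label{eq:generic}
0<a_j<b_j<1\quad\text{and}\quad b_j\ge1/N\qquad\text{for all }j.
\end{equation}
Indeed, replacing $a_j$ by $\min\{a_j,b_j\}$ does not change $D$, and the strict inequalities may be assumed by continuity. If $b_j<1/N$ for some $j$, then $Z\le1$. In that case Jensen's inequality, applied to the piecewise linear interpolation of a convex function $\varphi$, gives $\E\varphi(Z)\le\E\varphi(Y)$ for every integer-valued $Y$ with $\E Y=\E Z$.

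Coordinate $j$ colors the point $i$ \emph{white} if $X_{i,j}<a_j$, \emph{red} if $a_j\le X_{i,j}<b_j$, and \emph{black} otherwise. We order the colors by white $<$ red $<$ black and superpose colorings by taking the pointwise maximum. Then $Z$ is the number of red points in the superposition of $d$ independent colorings.

Superposition of independent colorings extends bilinearly to a commutative product of signed measures, both on the three colors and on the colorings of $N$ points. The unit $1$ is the point mass at white, or at the all-white coloring. For a signed measure $u$ on the three colors, let $W(u),R(u),K(u)$ be the masses of white, red, and black, and put $V=W+R$. The total mass, $W$, and $V$ are multiplicative, and they determine $u$. For probability vectors $p,q$ we have
\begin{equation}\label{eq:RK}
R(pq)=V(p)R(q)+R(p)W(q),\qquad K(pq)=K(p)+V(p)K(q).
\end{equation}
We write $u_i$ for the measure that colors point $i$ according to $u$ and all other points white. Thus $p^{\otimes N}=\prod_ip_i$ colors the points independently according to $p$. Listing masses in the order white, red, black, we put
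\[
\rr=(-1,1,0),\qquad \kk=(1,0,-1),\qquad v[\alpha,\beta]=(\alpha-\beta)\rr-\beta\kk .
\]
Then $W(1+v[\alpha,\beta])=1-\alpha$ and $V(1+v[\alpha,\beta])=1-\beta$. Also $R(\rr q)=W(q)$ and $R(\kk q)=R(q)$. For measures $v,v'$ of total mass zero, define
\[
\Ball(v)=1+\sum_{i=1}^Nv_i=\frac1N\sum_{i=1}^N(1+Nv)_i,
\qquad S(v,v')=\sum_{i\ne j}v_iv'_j .
\]
The map $S$ is symmetric and bilinear, and
\begin{equation}\label{eq:two}
\Ball(v)\Ball(v')=\Ball\big((1+v)(1+v')-1\big)+S(v,v').
\end{equation}

\begin{definition}
A \emph{ball} is a measure $v=v[\alpha,\beta]$ with $0\le\beta\le\alpha\le1/N$. It is \emph{red} if $\beta=0$, and \emph{full} if moreover $\alpha=1/N$. Its \emph{ratio} is $(\alpha-\beta)/\beta$, where all red balls, including $v=0$, have ratio $\infty$.

A \emph{system} consists of balls $v^{(1)},\dots,v^{(n)}$ and a probability vector $p$ with $W(p)>0$, the \emph{background}. It stands for the probability measure $p^{\otimes N}\prod_c\Ball(v^{(c)})$. Its \emph{marginal} is $p\prod_c(1+v^{(c)})$.

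The \emph{weight} of a probability vector $q$ is $\tau(q)=\log(V(q)/W(q))$, and the weight of a ball $v$ is $\tau(1+v)$.
\end{definition}

In words, a ball hits one uniformly chosen point and paints it with a color drawn from $1+Nv$. The marginal is the law of the color of a single point. Its weight is the sum of the weights of the background and the balls. No ball is heavier than a full one, which has weight $\log\frac N{N-1}$.

For signed measures on colorings, let $Z$ again count the red points. Write $\mu\preceq\nu$ if $\int\varphi(Z)\,d\mu\le\int\varphi(Z)\,d\nu$ for all convex $\varphi$. Write $\mu\sqsubseteq\nu$ if $\EE\mu\preceq\EE\nu$ for every probability measure $\EE$.

\begin{observation}\label{obs:gf}
Let $q^{(1)},\dots,q^{(N)}$ be probability vectors, put $\ell_i=1-R(q^{(i)})+R(q^{(i)})z$, and let $u,u'$ have total mass zero. The integral of $z^Z$ against $S(u,u')\prod_iq^{(i)}_i$ is $(z-1)^2P(z)$, where
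\begin{equation}\label{eq:gf}
P=\sum_{i\ne j}R(uq^{(i)})\,R(u'q^{(j)})\prod_{l\ne i,j}\ell_l .
\end{equation}
If $P=\sum_kP_kz^k$, then the integral of $\varphi(Z)$ is $\sum_kP_k(\varphi(k+2)-2\varphi(k+1)+\varphi(k))$. So the measure is $\succeq0$ whenever $P$ has non-negative coefficients. Every probability measure is a mixture of product measures, and therefore
\begin{equation}\label{eq:free}
S(u,u')\sqsupseteq0\qquad\text{if $u$ and $u'$ are non-negative combinations of $\rr$ and $\kk$.}
\end{equation}
\end{observation}

\begin{proposition}\label{prop:red}
Assume \eqref{eq:generic}, and let $\mu$ be the law of the superposed coloring of an LHS. There is a system $\nu\succeq\mu$ with the same marginal as $\mu$ whose background has weight zero and whose balls are $d$ unrestricted balls, $d$ red balls, and some number $f\ge0$ of full balls.
\end{proposition}

\begin{proof}
We use the following fact twice. Let $I,I'$ be exchangeable random subsets of a finite set with $\E|I|=\E|I'|$, and suppose that $|I|$ takes its values in a pair of consecutive integers. Then
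\begin{equation}\label{eq:subset}
\E\varphi(|I\cap H|)\le\E\varphi(|I'\cap H|)
\end{equation}
for every fixed subset $H$ and every convex $\varphi$. To see this, order the set uniformly at random, let $Y_k$ count the elements of $H$ among the first $k$, and put $\psi(k)=\E\varphi(Y_k)$. If $\chi,\chi'$ indicate whether the next two elements belong to $H$, then
\[
\psi(k+2)-2\psi(k+1)+\psi(k)
=\E\big[\varphi(Y_k+\chi+\chi')-\varphi(Y_k+\chi)-\varphi(Y_k+\chi')+\varphi(Y_k)\big]\ge0 .
\]
Jensen's inequality for the piecewise linear interpolation of $\psi$ gives \eqref{eq:subset}.

It suffices to dominate the coloring of each single coordinate, in the order $\sqsubseteq$ and with unchanged marginal, by a background of weight zero, one unrestricted ball, one red ball, and some full balls. We drop the coordinate index and put $M=\lfloor Nb\rfloor\in\{1,\dots,N-1\}$ and $a'=\max\{a,M/N\}$.

\emph{Step 1.} Suppose that $a<a'$. The coloring for $(a',b)$ has exactly $M$ white points. Given this coloring, the one for $(a,b)$ arises by painting red an exchangeable subset $I$ of these points. The size of $I$ has mean $M(1-a/a')$ and lies in a pair of consecutive integers. Choose some full balls and one more red ball such that $\prod(1-\alpha)=a/a'$. Among the $M$ white points they paint an exchangeable set $I'$ with $\E|I'|=\E|I|$, and they do not affect the other points. After superposing any fixed coloring, $Z$ is a constant plus $|I\cap H|$ or $|I'\cap H|$, respectively, for some set $H$. By \eqref{eq:subset}, it remains to treat the coloring for $(a',b)$.

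\emph{Step 2.} In the coloring for $(a',b)$, the point in $[M/N,(M+1)/N)$ has a color law $q$ with $W(q)=Na'-M$ and $V(q)=Nb-M$. Of the other $N-1$ points, a uniform subset of size $N-1-M$ is black and the rest are white. After superposing a fixed coloring, $Z$ is a constant minus the number of these black points in a fixed set. By \eqref{eq:subset}, the coloring is $\sqsubseteq$-dominated by
\[
\sigma(q,p):=\frac1N\sum_iq_i\prod_{l\ne i}p_l,
\qquad\text{where }p=\Big(\frac M{N-1},\,0,\,1-\frac M{N-1}\Big).
\]

\emph{Step 3.} If $V(q)\le V(p)$, then $1-N\alpha=W(q)/W(p)$ and $1-N\beta=V(q)/V(p)$ define a ball $v$ with $q=p(1+Nv)$. Hence $\sigma(q,p)=p^{\otimes N}\Ball(v)$, as required.

Otherwise put $s_1=(V(q)-V(p))/N$, and for $0\le s\le s_1$ let $p^s=p+s\kk$ and $q^s=q-(N-1)s\kk$. Each $p^s$ is a probability vector, and $p^{s_1}=(b,0,1-b)$. We have
\[
\frac{d}{ds}\sigma(q^s,p^s)=\frac1N\sum_{i\ne j}(q^s-p^s)_i\,\kk_j\prod_{l\ne i,j}p^s_l,
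\qquad q^s-p^s=R(q)\rr+N(s_1-s)\kk .
\]
The computation in Observation~\ref{obs:gf}, applied to each summand, shows that this derivative is $\sqsupseteq0$. This does not require $q^s$ to be a positive measure. Since $p^{s_1}\rr=b\,\rr$, we obtain
\[
\sigma(q,p)\sqsubseteq\sigma(q^{s_1},p^{s_1})=(p^{s_1})^{\otimes N}\,\Ball(\rho\rr),
\qquad \rho=1-a'/b<1 .
\]
If $\rho\le1/N$, then $\rho\rr$ is a ball. If not, write $1-\rho=(1-1/N)(1-\rho')$ with $\rho'>0$. Then \eqref{eq:two} and \eqref{eq:free} give $\Ball(\rho\rr)\sqsubseteq\Ball(\rr/N)\Ball(\rho'\rr)$. After finitely many repetitions we are left with full balls and one further ball, which serves as the unrestricted one.
\end{proof}

\section{Negative Orthant Dependence}\label{sec:orthant}

We now prove that $6d$ points suffice for negative orthant dependence on $\DD_0^d$, and deduce the discrepancy bound announced in the introduction.

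\begin{theorem}\label{thm:main}
Let $d\ge2$ and $N\ge6d$, and let $\X$ be an LHS of $N$ points in $[0,1)^d$. For $D\in\DD_0^d$, let $Z$ be the number of points in $D$, and let $Y$ be binomial with parameters $N$ and $\lambda^d(D)$. Then
\[
\E\varphi(Z)\le\E\varphi(Y)\qquad\text{for all convex }\varphi:\R\to\R .
\]
In particular, $\gamma_{\DD_0^d}(\X)=1$.
\end{theorem}

To \emph{release} a ball $v$ from a system means to replace $\Ball(v)$ by $(1+v)^{\otimes N}$. This preserves the marginal and adds the weight of $v$ to the background. We want to release all balls while moving upwards in the order $\preceq$. The difficulty is that a ball can both create and destroy a red point, so the terms in \eqref{eq:gf} have both signs. The following condition ensures that the positive terms prevail.

\begin{definition}
Let $0<\kappa<\infty$. A system with background $p$ is \emph{$\kappa$-good} if there are an integer $0\le t<N$ and a real number $m\ge1$ such that the system has at most $t$ balls, all of ratio at most $\kappa$, and
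\begin{equation}\label{eq:good1}
m\big(1+\kappa-e^{\tau(p)}\big)\ge\kappa,
\end{equation}
\begin{equation}\label{eq:good2}
N-t-mt\ge\sqrt{N-t+m^2t}.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:key}
Let $\EE$ be a $\kappa$-good system and put $g=\kappa\rr-\kk$. Then $\EE S(u,u')\succeq0$ for all non-negative combinations $u,u'$ of $g$ and $\kk$.
\end{lemma}

\begin{proof}
By bilinearity and \eqref{eq:free}, only $S(g,g)$ and $S(g,\kk)$ have to be considered. We condition on the positions of the balls, but not on their colors. Let $O$ be a set of exactly $t$ points containing all points that are hit, and put $n=N-t$. Then $n\ge2$ by \eqref{eq:good2} and $N\ge2$.

The colors of the points are now independent. Point $i$ has color law $pq$, where $q$ is the product of the vectors $1+Nv$ over the balls that hit $i$. Put
\[
\delta_i=R(gpq)=\kappa W(pq)-R(pq),\qquad \ell_i=1-R(pq)+R(pq)z,
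\]
and write $\delta,\ell$ for the values belonging to $q=1$. Condition \eqref{eq:good1} says that $m\delta\ge\kappa W(p)$. In particular, $\delta>0$ and $R(p)\le\kappa W(p)$.

We claim that $\delta_i\ell+m\delta\ell_i$ has non-negative coefficients. The coefficient of $z$ is at least $R(pq)(\kappa W(p)-R(p))\ge0$. For the constant term, note that each factor of $q$ satisfies $R\le\kappa K$. By \eqref{eq:RK}, so does $q$. Together with $R(q)+K(q)\le1$, this gives
\[
R(q)\le\kappa k,\qquad\text{where }k=\min\{K(q),1/(1+\kappa)\}.
\]
Using \eqref{eq:RK} again, we find
\[
-\delta_i=V(p)R(q)-\delta W(q)\le\kappa V(p)k,
\qquad 1-R(pq)\ge K(pq)\ge K(p)+V(p)k .
\]
The constant term is therefore at least
\[
-\kappa V(p)k\,\big(K(p)+W(p)\big)+\kappa W(p)\big(K(p)+V(p)k\big)
=\kappa K(p)\big(W(p)-V(p)k\big).
\]
This is non-negative because $V(p)\le(1+\kappa)W(p)$, and the claim follows.

Define the rational functions $F=\delta/\ell$ and $F_i=\delta_i/\ell_i+mF$ for $i\in O$. By the claim, $\ell\ell_iF_i$ is a polynomial with non-negative coefficients. Let $L=\ell^n\prod_{i\in O}\ell_i$. For $u=u'=g$, the polynomial $P$ in \eqref{eq:gf} satisfies
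\begin{align*}
\frac PL&=\Big(\sum_{i\in O}F_i+(n-mt)F\Big)^2-\sum_{i\in O}(F_i-mF)^2-nF^2\\
&=\sum_{\substack{i,j\in O\\ i\ne j}}F_iF_j+2(n-mt+m)F\sum_{i\in O}F_i+\big((n-mt)^2-m^2t-n\big)F^2 .
\end{align*}
The scalar factors are non-negative by \eqref{eq:good2}. The denominators $\ell^2\ell_i\ell_j$, $\ell^2\ell_i$, and $\ell^2$ cancel against factors of $L$. Hence $P$ has non-negative coefficients.

For $u=g$ and $u'=\kk$, the function $P/L$ is a non-negative combination of the functions $\ell_j^{-1}\sum_{i\ne j}\delta_i/\ell_i$. The inner sum equals
\[
\sum_{i\in O\setminus\{j\}}F_i+(n-mt+m)F\quad\text{if }j\in O,
\qquad
\sum_{i\in O}F_i+(n-mt-1)F\quad\text{if }j\notin O .
\]
Since $n-mt\ge1$, we again obtain non-negative coefficients. Averaging over the positions of the balls completes the proof.
\end{proof}

The next three lemmas describe the operations that we apply to systems. All of them preserve the marginal.

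\begin{lemma}\label{lem:release}
Let $\nu$ be a system with background $p$, and let $\nu'$ arise from $\nu$ by releasing a ball of ratio $\kappa$. Then $\nu\preceq\nu'$ in each of the following cases:
\[
\textup{(a) }\kappa=\infty,\qquad
\textup{(b) }1+\kappa\le e^{\tau(p)},\qquad
\textup{(c) }\nu'\text{ is $\kappa$-good.}
\]
\end{lemma}

\begin{proof}
Write $\nu=\EE\Ball(v)$ with $v=v[\alpha,\beta]$. Taylor's formula for $s\mapsto(1+sv)^{\otimes N}$ gives
\[
\nu'-\nu=\int_0^1(1-s)\,\EE\,(1+sv)^{\otimes N}S(u^s,u^s)\,ds,
\qquad u^s=v\Big[\frac\alpha{1-s\alpha},\frac\beta{1-s\beta}\Big],
\]
because $(1+sv)u^s=v$. In case (a), $u^s$ is a non-negative multiple of $\rr$, and \eqref{eq:free} applies.

In case (b), condition on the positions of the other balls. Each of the two scalar factors in a term of \eqref{eq:gf} then has the form
$R(vpq)=\alpha W(p)W(q)-\beta V(p)V(q)$
with a probability vector $q$. It is non-positive since $\alpha W(p)\le\beta V(p)$. So $P$ has non-negative coefficients.

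In case (c), the system $\EE(1+sv)^{\otimes N}$ is $\kappa$-good, because its background is not heavier than that of $\nu'$. Moreover, $u^s=v[\alpha',\beta']$ with $\alpha'-\beta'\ge\kappa\beta'$, so $u^s$ is a non-negative combination of $\kappa\rr-\kk$ and $\kk$. Lemma~\ref{lem:key} applies.
\end{proof}

\begin{lemma}\label{lem:average}
Let $v'$ be a ball of ratio $\kappa$, and let $v$ be a ball whose ratio and weight do not exceed those of $v'$. Let $\bar v$ be the ball with $(1+\bar v)^2=(1+v)(1+v')$, and let $\EE$ be a system. If $\kappa=\infty$ or $\EE$ is $\kappa$-good, then $\EE\Ball(v)\Ball(v')\preceq\EE\Ball(\bar v)^2$.
\end{lemma}

\begin{proof}
Let $v=v[\alpha,\beta]$, $x=\sqrt{1-\alpha}$, and $y=\sqrt{1-\beta}$, and use primes for $v'$. Then $\bar v=v[\bar\alpha,\bar\beta]$ with $\bar\alpha=1-xx'$ and $\bar\beta=1-yy'$. Put
\[
\eta=xy'-x'y,\qquad\zeta=y-y',\qquad c=(x-x')^2-\eta^2-\zeta^2 .
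\]
The assumption on the weights means that $\eta\ge0$. We have
\[
Q(\xi):=\big(\bar\alpha-(1+\xi)\bar\beta\big)^2-\big(\alpha-(1+\xi)\beta\big)\big(\alpha'-(1+\xi)\beta'\big)=\eta^2-c\xi+\zeta^2\xi^2,
\]
as one checks from the leading coefficient and the values at $0$ and $-1$. Hence, by \eqref{eq:two},
\[
\Delta:=\Ball(\bar v)^2-\Ball(v)\Ball(v')=\eta^2S(\rr,\rr)-c\,S(\rr,\kk)+\zeta^2S(\kk,\kk).
\]
If $\zeta\le0$, then $y'(x-x')=\eta+x'\zeta$ and $x'\le y'$ imply $(x-x')^2\le\eta^2/y'^2+\zeta^2$, that is,
\begin{equation}\label{eq:c}
c\le\eta^2\beta'/(1-\beta').
\end{equation}
For $\kappa=\infty$ we have $\beta'=0$ and $\zeta\le0$. Thus $c\le0$, and \eqref{eq:free} gives the assertion.

Now let $\kappa<\infty$ and $g=\kappa\rr-\kk$. Then
\[
\kappa^2\Delta=\eta^2S(g,g)+(2\eta^2-c\kappa)S(g,\kk)+Q(\kappa)S(\kk,\kk).
\]
Since $\alpha'=(1+\kappa)\beta'$, the number $Q(\kappa)$ is a square. By Lemma~\ref{lem:key}, it remains to show that $c\kappa\le2\eta^2$. For $\zeta\le0$ this follows from \eqref{eq:c} and $\kappa\beta'\le1-\beta'$. For $\zeta>0$ we use $x'^2=(1+\kappa)y'^2-\kappa$ and $x^2\ge(1+\kappa)y^2-\kappa$, which give
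\[
\eta\,(xy'+x'y)=x^2y'^2-x'^2y^2\ge\kappa\zeta\,(y+y').
\]
Thus $\eta\ge\kappa\zeta$, and $Q(\kappa)\ge0$ yields $c\kappa\le\eta^2+\kappa^2\zeta^2\le2\eta^2$.
\end{proof}

\begin{lemma}\label{lem:split}
Let $v[\alpha,\beta]$ be a ball, and put $\beta_1=\beta/3$ and $\beta_2=2\beta/(3-\beta)$. Then
\[
\Ball(v[1/N,0])\,\Ball(v[\alpha,\beta])\sqsubseteq\Ball(v[1/N,\beta_1])\,\Ball(v[\alpha,\beta_2]).
\]
\end{lemma}

\begin{proof}
We have $(1-\beta_1)(1-\beta_2)=1-\beta$. By \eqref{eq:two}, the right side minus the left side equals
\[
\beta_1\,S\Big(\rr+\kk,\ \big(\tfrac1N-\alpha+\beta_2(1-\tfrac1N)\big)\rr+\beta_2\kk\Big),
\]
and \eqref{eq:free} applies.
\end{proof}

\begin{observation}\label{obs:num}
For $N\ge6d$, condition \eqref{eq:good2} holds in each of the following cases:
\[
\text{(i) } t\le2d-1\text{ and }m^2t\le\tfrac94(2d-1),
\qquad
\text{(ii) } t\le d-1\text{ and }m^2t\le16(d-1).
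\]
Indeed, $mt=\sqrt{t\cdot m^2t}$ is at most $\frac32(2d-1)$ or $4(d-1)$, and $N-t$ is at least $4d+1$ or $5d+1$, respectively. As $n-\sqrt{n+c}$ increases in $n\ge1$ for $c\ge0$, it suffices to check that
\[
(d+\tfrac52)^2\ge\tfrac{17}2d-\tfrac54\qquad\text{and}\qquad(d+5)^2\ge21d-15 .
\]
In both inequalities, the difference of the two sides is a monic quadratic polynomial with negative discriminant.
\end{observation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume \eqref{eq:generic} and take the system $\nu$ from Proposition~\ref{prop:red}. It suffices to dominate $\nu$ by a system with the same marginal and no balls, since $Z$ has the law of $Y$ under such a system. Let $T>0$ be the weight of the marginal.

\emph{Case 1: $f\le d-1$.} Among the $d+f$ red balls provided by Proposition~\ref{prop:red}, release the $f$ lightest, using Lemma~\ref{lem:release}(a). Their total weight is at most $(d-1)/d$ times that of the other $d$. So the remaining $2d$ balls of the system have average weight at least $T/(4d-2)$.

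Let $\Sigma_n$ be the set of all systems $\nu'\succeq\nu$ that have the same marginal as $\nu$ and exactly $n$ balls, of total weight at least $nT/(4d-2)$. The parameters of these systems form a compact set, and $\Sigma_{2d}\neq\emptyset$. Let $n$ be minimal with $\Sigma_n\ne\emptyset$, and suppose that $n\ge1$. Choose a system in $\Sigma_n$ that minimizes the sum of the squared weights of its balls. Let $v'$ be a ball of largest ratio $\kappa$ in it, and put $t=n-1\le2d-1$.

Suppose for the moment that $\kappa<\infty$, and put $\theta=\kappa/(1+\kappa)$. Every ball $v[\alpha,\beta]$ of the system has weight
\[
\log\Big(1+\frac{\alpha-\beta}{1-\alpha}\Big)\le\frac{\theta\alpha}{1-\alpha}\le\frac\theta{N-1}.
\]
Hence $T\le(4d-2)\theta/(N-1)$, and in particular $\kappa>0$. The $t$ heaviest balls weigh at least $tT/(4d-2)$ in total. So the background weight, even after releasing a lightest ball, is at most
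\[
T\Big(1-\frac t{4d-2}\Big)\le y\theta,\qquad\text{where }y=\frac{4d-2-t}{N-1}\in(0,1).
\]
By convexity, $e^{y\theta}-1\le y(e^\theta-1)\le y\theta/(1-\theta)=y\kappa$. Therefore \eqref{eq:good1} holds with
\[
m=\frac{6d}{2d+1+t}\ge\frac1{1-y}.
\]
The function $t/(2d+1+t)^2$ increases for $t\le2d+1$, so $m^2t\le\frac94(2d-1)$, and Observation~\ref{obs:num}(i) gives \eqref{eq:good2}. Thus we obtain a $\kappa$-good system if we release a lightest ball, and also if we delete any two balls.

Now let $\kappa$ be arbitrary. If $v'$ is a lightest ball, we release it by Lemma~\ref{lem:release}(a) or (c). This gives an element of $\Sigma_{n-1}$, contradicting the choice of $n$. Otherwise there is a strictly lighter ball $v$. By Lemma~\ref{lem:average}, we may replace $v$ and $v'$ by two balls that each have the average of the two weights. This gives an element of $\Sigma_n$ with a smaller sum of squared weights, again a contradiction. Hence $n=0$.

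\emph{Case 2: $f\ge d$.} Let $\tau_*$ be the total weight of the $d+f$ red balls provided by Proposition~\ref{prop:red}. Call an unrestricted ball \emph{dark} if its ratio satisfies $1+\kappa\le e^{\tau_*}$, and let $h\le d$ be the number of unrestricted balls that are not dark. Of the $d+f$ red balls, keep $h$ full ones and release the others. The background then has weight $\tau_*-h\log\frac N{N-1}$.

Pair each of the $h$ full balls with one of the unrestricted balls that are not dark, and apply Lemma~\ref{lem:split} to each pair. Since $\beta\le1/N\le1/12$, this produces $h$ new balls with $1+\kappa\ge3e^{\tau_*}$ and $h$ further new balls with $1+\kappa\ge\frac{35}{24}e^{\tau_*}$. We release the $2h$ new balls in order of non-increasing ratio.

Consider the $i$th release. By Lemma~\ref{lem:release}(a), we may assume that the ball has finite ratio $\kappa$. After the release, $t=d+h-i$ balls remain, all of ratio at most $\kappa$, and the background $p$ satisfies
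\[
e^{\tau(p)}\le e^{\tau_*}(1-1/N)^{h-i}.
\]
We check that this system is $\kappa$-good. Note that \eqref{eq:good1} holds whenever $\omega:=e^{\tau(p)}/(1+\kappa)\le1-1/m$.

If $i\le h$, then $\omega\le1/3$ and $t\le2d-1$. We take $m=3/2$ and use Observation~\ref{obs:num}(i). If $i>h$, then $t\le d-1$ and $i-h=d-t$, so Bernoulli's inequality gives
\[
\omega\le\frac{24}{35}\Big(1-\frac{d-t}N\Big)^{-1}\le\frac{24}{35}\cdot\frac{6d}{5d+t}.
\]
For $t\ge d/2$ this is at most $288/385<3/4$, and we take $m=4$. For $t\le(d-1)/2$ it is at most $144/175$, and we take $m=175/31<\sqrt{32}$. In both cases $m^2t\le16(d-1)$, so Observation~\ref{obs:num}(ii) applies.

By Lemma~\ref{lem:release}, all $2h$ releases move upwards in the order $\preceq$. Afterwards the background has weight at least $\tau_*$, and only dark balls remain. We release them by Lemma~\ref{lem:release}(b). This proves the convex order inequality.

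Finally, the points of an LHS are exchangeable. For $|J|=k$, the two probabilities in Definition~\ref{def:corr} are therefore $\E\binom Zk/\binom Nk$ and $\E\binom{N-Z}k/\binom Nk$. Both binomial coefficients are convex functions of $Z\in\{0,\dots,N\}$. Replacing $Z$ by $Y$ gives the upper bounds $\lambda^d(D)^k$ and $(1-\lambda^d(D))^k$.
\end{proof}

Let $D_N^*(\X)=\sup_{B\in\CC_0^d}\big|\frac1N|\{i:X_i\in B\}|-\lambda^d(B)\big|$ be the star discrepancy. By \cite[Theorem~4.4]{GH21}, see also \cite[Theorem~2.7]{WGH19}, every $\DD_0^d$-$\gamma$-negatively dependent sample satisfies, for all $c>0$,
\begin{equation}\label{eq:disc}
\PP\Big(D_N^*(\X)\le c\sqrt{d/N}\Big)\ge1-\gamma\exp\big(-(1.6741\,c^2-10.7042)\,d\big).
\end{equation}
For Latin hypercube samples this was applied with $\gamma=e^d$.

\begin{corollary}\label{cor:disc}
For all $d,N\ge1$ and $c>0$, an LHS satisfies \eqref{eq:disc} with $\gamma=1$.
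\end{corollary}

\begin{proof}
If $c^2\le6$, the right side is negative. If $N\le c^2d$, the left side equals one. Otherwise $N>6d$, and $\gamma_{\DD_0^d}(\X)=1$ by Theorem~\ref{thm:main}. For $d=1$ we use instead that $Z$ is a sum of $N$ independent Bernoulli variables, for which the convex order inequality is due to Hoeffding \cite{Hoe56}.
\end{proof}

\section{Pairs of Points and Padded Samples}\label{sec:pairs}

This section shows that the linear dependence on $d$ in Theorem~\ref{thm:main} is necessary. For two points the two inequalities of Definition~\ref{def:corr} with $\gamma=1$ are equivalent, and here we can determine the critical sample size up to an additive constant.

\begin{theorem}\label{thm:pairs}
Let $d,N\ge2$, and let $\X$ be an LHS of $N$ points in $[0,1)^d$.
\begin{itemize}
\item[\textup{(i)}] If $N\le d+\sqrt d$, then $\PP(X_1,X_2\in D)>\lambda^d(D)^2$ for some $D\in\DD_0^d$. In particular, $\gamma_{\DD_0^d}(\X)>1$.
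\item[\textup{(ii)}] If $N\ge d+\sqrt d+5$, then $\PP(X_1,X_2\in D)\le\lambda^d(D)^2$ for all $D\in\DD_0^d$.
\end{itemize}
\end{theorem}

For (i) we modify the thin shell used in \cite{DG21} so that it extends to both sides of a grid line. For (ii) we use an alternating expansion of the kind familiar from exact variance formulas for Latin hypercube sampling \cite{Owe94,HT00}.

\begin{proof}
Put $n=N-1$.

(i) Suppose first that $d\le n\le d+\sqrt d-1$, and put $g=1/n$. For $s\ge0$ and small $\eps>0$, let $a_j=n/N-s\eps$ and $b_j=n/N+\eps$ for all $j$. Put $\zeta=s(1-g)$. In a single coordinate, to leading order in $\eps$,
\begin{itemize}
\item both points are white with probability $\omega=(N-2)/N=(1-g)/(1+g)$,
\item the first is red and the second is white with probability $(1+\zeta)\eps$,
\item both are red with probability $2s(1+g)\eps^2$.
\end{itemize}
Consequently,
\begin{align*}
\PP(X_1,X_2\in D)&=d\,\omega^{d-2}\big((d-1)(1+\zeta)^2+2\zeta\big)\eps^2+O(\eps^3),\\
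\lambda^d(D)&=d(1+s)(1+g)^{1-d}\eps+O(\eps^2).
\end{align*}
Choose $s$ such that $\zeta=w/(w+g)$, where $w=(1-dg)/(2d-1)\ge0$. Using $d(2w+g)=1+w$, we obtain
\[
\lim_{\eps\to0}\frac{\PP(X_1,X_2\in D)}{\lambda^d(D)^2}
=(1-g^2)^d\,\frac{(d-1)(1+\zeta)^2+2\zeta}{d(1-g+\zeta)^2}
=\frac{(1-g^2)^d}{1-dg^2+\frac{(1-dg)^2}{2d-1}}.
\]
Since $g\le1/d$, Bonferroni's inequality gives
\[
(2d-1)\big((1-g^2)^d-1+dg^2\big)\ge d(d-1)g^4\Big(d-\frac12\Big)\Big(1-\frac{d-2}3g^2\Big)>d(d-1)^2g^4 .
\]
On the other hand, $n(n-d)\le(d+\sqrt d)(\sqrt d-1)=\sqrt d\,(d-1)$, so $(1-dg)^2\le d(d-1)^2g^4$. Hence the limit exceeds one.

If $3\le N\le d$, use this example in the first $N-1$ coordinates and put $a_j=b_j=1$ in the others. If $N=2$, do the same with the two-dimensional example $[0,\frac12+\eps)^2\setminus[0,\frac12)^2$ of \cite{DG21}, for which the quotient is $2/(1+\eps)^2$.

(ii) Assume \eqref{eq:generic}. Since $Z(Z-1)$ is convex, it suffices to prove the inequality for the system in Proposition~\ref{prop:red}, from which we may also release red balls. Let $T$ be the weight of the marginal, and put $\Lambda=e^T$ and $\theta=1-1/\Lambda$. For the balls $v[\alpha_c,\beta_c]$ define vectors $x,y,h$ by
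\[
x_c=\frac{\alpha_c}{1-\alpha_c},\qquad y_c=\frac{\beta_c}{1-\beta_c},\qquad h=x-\Lambda y .
\]
Then $0\le y_c\le x_c\le1/n$ and $x-y=\theta x+h/\Lambda$. The indicator of red is the indicator of not black minus the indicator of white. Expanding accordingly, we get
\begin{align*}
\frac{\PP(\text{points $1$ and $2$ are red})}{\lambda^d([0,a))^2}
&=\Lambda^2\prod_c(1-y_c^2)-2\Lambda\prod_c(1-x_cy_c)+\prod_c(1-x_c^2)\\
&=\sum_{l\ge0}(-1)^l\Phi_l,
\qquad \Phi_l=\sum_{|I|=l}\Big(\prod_{c\in I}x_c-\Lambda\prod_{c\in I}y_c\Big)^2 .
\end{align*}
Here $\Phi_0=\lambda^d(D)^2/\lambda^d([0,a))^2$ and $\Phi_1=\|h\|^2$, with the Euclidean norm. It therefore suffices to show that $\Phi_2+\Phi_4+\dots\le\Phi_1$.

Put $\xi=\sqrt{d+2}/n\le1/2$. We first arrange that
\begin{equation}\label{eq:h}
\|x\|\le\xi\qquad\text{and}\qquad\theta\xi^2\le\sqrt2\,(1-2\xi)\|h\| .
\end{equation}
We use $n\ge d+\sqrt d+4$ and $\sqrt{d+2}\le\min\{\sqrt d+1,(d+6)/4\}$. Let $\sigma$ be the sum of the $x_c^2$ over all balls other than the $d$ unrestricted ones. These balls are red, so they satisfy $h_c=x_c$.

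If $\sigma\ge n^{-2}$, release such balls one at a time until $n^{-2}\le\sigma\le2n^{-2}$. Then $\|x\|\le\xi$ and $\|h\|\ge1/n$, so $\theta\xi^2\le\frac{d+2}n\|h\|$. Now \eqref{eq:h} follows from
\[
\frac{d+2}{\sqrt2}+2\sqrt{d+2}\le\frac{d+2}{\sqrt2}+\sqrt d+1+\frac{d+6}4\le n .
\]

If $\sigma<n^{-2}$, then $\|x\|\le\xi$ and $f=0$. There are $2d$ balls, and their weights $\log\frac{1+x_c}{1+y_c}\le x_c-y_c$ add up to $T\ge\theta$. We have $|h_c|\ge x_c-y_c-\theta x_c$ for the unrestricted balls and $h_c=x_c-y_c$ for the others. Hence
\[
\sqrt{2d}\,\|h\|\ge\sum_c|h_c|\ge\theta(1-d/n).
\]
Since $\xi^2\le1/n$, this gives $\theta\xi^2\le\frac{\sqrt{2d}}{\sqrt d+4}\|h\|$. Now \eqref{eq:h} follows from $\sqrt{d+2}\,(\sqrt d+4)\le2d+7\le2n$.

For $l\ge2$ we have
$x^{\otimes l}-\Lambda y^{\otimes l}=h\otimes y^{\otimes(l-1)}+x\otimes(x^{\otimes(l-1)}-y^{\otimes(l-1)})$.
Telescoping the last difference, and using $\|x-y\|\le\theta\xi+\|h\|$ and \eqref{eq:h}, we find
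\[
\sqrt{l!\,\Phi_l}\le\|x^{\otimes l}-\Lambda y^{\otimes l}\|
\le l\xi^{l-1}\|h\|+(l-1)\theta\xi^l
\le\sqrt2\,(l-1)\xi^{l-2}(1-\xi/2)\|h\| .
\]
The sum of $2(l-1)^2/l!$ over even $l\ge4$ is less than one. Therefore
\[
\Phi_2+\Phi_4+\dots\le(1-\xi/2)^2(1+\xi^4)\,\Phi_1\le\Phi_1 .\qedhere
\]
\end{proof}

The results of \cite{GH21} also cover Latin hypercube samples padded by Monte Carlo coordinates. For these, a parameter $\gamma>1$ is needed at every sample size $N\ge2$, as soon as two coordinates are stratified.

\begin{proposition}\label{prop:pad}
Let $d,N\ge2$. Append to each point of an LHS of $N$ points in $[0,1)^d$ a uniform coordinate, independent of everything else. The resulting sample $\X'$ satisfies
\[
\gamma_{\DD_0^{d+1}}(\X')\ge1+(N-1)^{-4},
\]
and this bound is approached by pairs of points.
\end{proposition}

\begin{proof}
By putting $a_j=b_j=1$ in the superfluous coordinates, we may assume that $d=2$. Let $n=N-1$, $c=n/N$, $\omega=(N-2)/N$, and $s=N(N-2)/n$. Take $a=(c,c,1-s\eps)$ and $b=(c+\eps,c+\eps,1)$. Then
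\[
\lambda^3(D)=(2c+sc^2)\eps+O(\eps^2)=n\eps+O(\eps^2).
\]
Distinguishing whether zero, one, or two of the points are red in the last coordinate, we obtain
\[
\PP(X'_1,X'_2\in D)=(2+4s\omega+s^2\omega^2)\eps^2+O(\eps^3)=(n^2+n^{-2})\eps^2+O(\eps^3),
\]
since $2+s\omega=n+1/n$. Now let $\eps$ tend to zero.
\end{proof}

\begin{remark}
For $d\ge2$, let $N_0(d)$ be the least integer such that $\gamma_{\DD_0^d}(\X)=1$ for every LHS $\X$ with at least $N_0(d)$ points. Theorems~\ref{thm:main} and~\ref{thm:pairs} show that
\[
d+\sqrt d<N_0(d)\le6d .
\]
We do not expect the constant $6$ to be optimal, since Lemma~\ref{lem:key} treats every placement of the balls separately instead of averaging over them. By Theorem~\ref{thm:pairs}(ii), a counterexample with $N\ge d+\sqrt d+5$ would have to involve at least three points.
\end{remark}

\end{document}
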